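# A Short Proof of Maass's Theorem on Agnostic PAC-Learning of Analog Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass proved that every fixed neural net with piecewise linear or piecewise polynomial activation functions can be enlarged to a net that learns it in polynomial time in the agnostic PAC-model. We give a short and elementary proof of this result. Our learning algorithm solves polynomially many systems of linear equations of constant size and keeps the solution with the smallest training error. One of these solutions is nearly optimal on the sample, because a certain polyhedron has a vertex. All of them generalize, because each depends on a constant number of examples. Apart from elementary linear algebra, we use only Hoeffding's inequality. The conclusion is slightly stronger than the original one: the trained net competes with arbitrary real weights, and no bound on the bit-length of weights enters the running time.

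## 1 Introduction

Training a neural net is computationally hard if the number of inputs may grow, even for nets with three gates (Blum and Rivest [BR]). Maass [M 95] showed that the situation changes if the architecture is fixed, while the precision of the inputs and the required accuracy grow. For every net $\mathcal N$ with piecewise linear activation functions, the net $\tilde{\mathcal N}$ obtained by unfolding $\mathcal N$ into trees can be trained in polynomial time to predict almost as well as the best weight setting of $\mathcal N$. The examples may come from any distribution with bounded labels, and the activation functions may be discontinuous. With a different $\tilde{\mathcal N}$, he obtained the same result for high order nets with piecewise polynomial activation functions.

The proof in [M 95] has two separate halves. The statistical half bounds a pseudo-dimension by means of Milnor's theorem [Mi] and applies the uniform convergence theorem of Haussler [H]. The algorithmic half passes to a family of normal forms and enumerates, gate by gate, the ways in which the sample can be divided among the pieces of the activation functions. It then removes strict inequalities by a precision estimate and solves a linear program for each case.

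We know of no other proof in this generality. Arora, Basu, Mianjy and Mukherjee [ABMM] and Brand, Ganian and Rocton [BGR] minimize the training error of ReLU nets by the same plan of normalizing, enumerating partitions and solving convex programs. Myrisiotis [My] uses real algebraic geometry to decide whether real weights can attain a given training error on a fixed ReLU net with one output and arbitrary fan-out. Methods of the latter kind do not directly yield Maass's theorem, which asks for rational weights: with discontinuous activation functions, rounding a weight may change the output drastically.

In this paper a single construction replaces both halves. In suitable coordinates $\theta\in\mathbf R^d$, the comparison of a network output with a number $t$ is decided by the signs of finitely many homogeneous linear functions of $\theta$. Every sign pattern that occurs on the sample is realized by a point at which $d$ independent ones among these functions take values in $\{-1,0,1\}$. The learner tries all such points. There are polynomially many of them, and each is determined by at most $d$ examples, so a union bound controls their true errors. No pseudo-dimension, algebraic geometry, enumeration of partitions, precision estimate or linear programming algorithm is needed. The sources of the individual ingredients are given in Remarks 2.4 and 3.2.

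We prove the general learning principle in Proposition 2.3. From it we derive Maass's main theorem (Theorem 2.1) and its extension to high order nets (Theorem 3.1). The network model is that of [M 95].

**Definition 1.1** *A network architecture $\mathcal N$ of order $v$ is a finite acyclic directed graph with $k$ input nodes of fan-in $0$. All other nodes are called gates, and the $l$ gates of fan-out $0$ are the output gates. Each gate $g$ evaluates a polynomial of degree $\le v$ at the values of its predecessors, and applies its activation function $\gamma^g:\mathbf R\to\mathbf R$ to the result. The $w$ coefficients of these polynomials are the programmable parameters. For $v=1$ ("first order") they consist of a weight for each edge and a bias for each gate. We write $\mathcal N^\alpha:\mathbf R^k\to\mathbf R^l$ for the function computed with parameters $\alpha\in\mathbf R^w$. We say that $\mathcal N$ has bounded outputs if the activation functions of its output gates are bounded.*

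Bounded outputs are a standing assumption on the given net $\mathcal N$ in [M 95].

**Definition 1.2** *A function $\gamma:\mathbf R\to\mathbf R$ is piecewise polynomial if there are thresholds $\tau_1<\dots<\tau_r$ such that $\gamma$ agrees with a polynomial on each of the intervals $(-\infty,\tau_1),[\tau_1,\tau_2),\dots,[\tau_r,\infty)$. It is piecewise linear if these polynomials have degree $\le1$. The thresholds and coefficients of the activation functions of $\mathcal N$ are the architectural parameters of $\mathcal N$.*

## 2 Learning with Piecewise Linear Activation Functions

Let $\mathcal N$ be a first order architecture. Its unfolding $\tilde{\mathcal N}$ has the same input nodes, and one copy of a gate $g$ for each directed path $(g,\dots)$ from $g$ to an output gate. This copy has activation function $\gamma^g$. It is fed by the input nodes that feed $g$, and by the copies $(f,g,\dots)$ of the gates $f$ that feed $g$. This is the associated architecture of [M 95]. All its gates have fan-out $\le 1$, and $\tilde{\mathcal N}=\mathcal N$ if $\mathcal N$ already has this property. By giving each copy the parameters of its original, one can compute every function $\mathcal N^\alpha$ on $\tilde{\mathcal N}$.

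We write $\mathbf Q_n$ for the set of quotients of integers of at most $n$ bits. For a function $h:\mathbf R^k\to\mathbf R^l$, a distribution $A$ and a sample $\zeta=(\langle x_i,y_i\rangle)_{i=1,\dots,m}$, the true error and the training error are

$$\mathrm{er}_A(h):=E_{\langle x,y\rangle\sim A}\|h(x)-y\|_1,\qquad \mathrm{er}_\zeta(h):=\frac1m\sum_{i=1}^m\|h(x_i)-y_i\|_1 .$$

**Theorem 2.1** *Let $\mathcal N$ be a first order architecture with bounded outputs, piecewise linear activation functions and rational architectural parameters. Let $B\subseteq\mathbf R$ be bounded. Then there are a polynomial $m(\frac1\varepsilon,\frac1\delta)$ and a deterministic algorithm LEARN with the following property for all $\varepsilon,\delta\in(0,1)$, all $n\in\mathbf N$ and all distributions $A$ over $\mathbf Q_n^k\times(\mathbf Q_n\cap B)^l$.*

*Given $m\ge m(\frac1\varepsilon,\frac1\delta)$ independent examples from $A$, LEARN computes, in time polynomial in $m$ and $n$, rational parameters $\tilde\alpha$ for $\tilde{\mathcal N}$ such that with probability $\ge1-\delta$*

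$$\mathrm{er}_A(\tilde{\mathcal N}^{\tilde\alpha})\;\le\;\varepsilon+\inf_{\alpha\in\mathbf R^w}\mathrm{er}_A(\mathcal N^\alpha).$$

Theorem 2.1 of [M 95] takes the infimum only over $\mathbf Q_s^w$, and allows time polynomial in $m$, $n$ and $s$. It is therefore contained in the statement above.

We first isolate the property of $\tilde{\mathcal N}$ on which learning depends. In the following, $x$ ranges over $\mathbf R^k$, $t$ over $\mathbf R$ and $\theta$ over $\mathbf R^d$. Signs take values in $\{-1,0,1\}$.

**Definition 2.2** *A form is a function $p(x,t,\theta)=\sum_j p_j(x,t)\,\theta_j$, where the $p_j$ are polynomials with rational coefficients. A finite set $P$ of forms divides the triples $(x,t,\theta)$ into finitely many cells: two triples lie in the same cell if every $p\in P$ has the same sign at both.*

*A family $(h_\theta)_{\theta\in\mathbf R^d}$ of functions from $\mathbf R^k$ into $\mathbf R^l$ is linearly testable if there is a finite set $P$ of forms such that, whenever $(x,t,\theta)$ and $(x,t,\theta')$ lie in the same cell of $P$,*

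$$h_\theta(x)_\nu\ge t\iff h_{\theta'}(x)_\nu\ge t\qquad(\nu=1,\dots,l).$$

**Proposition 2.3** *Let $b$ be a positive integer, and let $(h_\theta)_{\theta\in\mathbf R^d}$ be a linearly testable family of functions from $\mathbf R^k$ into $[-b,b]^l$. Assume that for rational $x,\theta$ the value $h_\theta(x)$ is rational and computable in polynomial time.*

*Then there are a polynomial $m(\frac1\varepsilon,\frac1\delta)$ and a deterministic algorithm with the following property. From $m\ge m(\frac1\varepsilon,\frac1\delta)$ independent examples of any distribution $A$ over $\mathbf Q_n^k\times(\mathbf Q_n\cap[-b,b])^l$ it computes, in time polynomial in $m$ and $n$, some $\hat\theta\in\mathbf Q^d$ such that with probability $\ge1-\delta$*

$$\mathrm{er}_A(h_{\hat\theta})\le\varepsilon+\inf_{\theta\in\mathbf R^d}\mathrm{er}_A(h_\theta).$$

**Proof:** Take $P$ as in Definition 2.2. Adding forms only refines the cells, so we may assume that $P$ contains all coordinates $\theta_j$. Let $T$ be the set of integer multiples of $1/m$ in $[-b,b]$.

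*The algorithm.* A *code* $\kappa$ is a list of $d$ quadruples

$$(p,i,t,\sigma)\in P\times\{1,\dots,m\}\times T\times\{-1,0,1\}.$$

The set of codes depends on $m$ but not on the examples, and it has $M=(3|P|\,m\,(2bm+1))^d$ elements. Given the sample $\zeta$, we read each quadruple as the linear equation $p(x_i,t,\theta)=\sigma$ in the unknown $\theta$. Let $\theta_\kappa$ be the solution of the $d$ equations of $\kappa$ if there is exactly one, and let $\theta_\kappa:=0$ otherwise.

The algorithm computes all $\theta_\kappa$ and outputs one, $\hat\theta$, that minimizes $\mathrm{er}_\zeta(h_{\theta_\kappa})$. There are $O(m^{2d})$ systems, each of constant size and with rational entries of $O(n+\log m)$ bits. Hence the running time is polynomial in $m$ and $n$.

*The training error.* We claim that for every sample $\zeta$ and every $\theta^*\in\mathbf R^d$

$$\mathrm{er}_\zeta(h_{\hat\theta})\le \mathrm{er}_\zeta(h_{\theta^*})+\frac lm. \tag{1}$$

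Let $K$ be the polyhedron of all $\theta$ that satisfy, for all $p\in P$, $i\le m$ and $t\in T$, the condition

$$p(x_i,t,\theta)\ \begin{cases}\ \ge 1&\text{if }p(x_i,t,\theta^*)>0,\\ \ =0&\text{if }p(x_i,t,\theta^*)=0,\\ \ \le-1&\text{if }p(x_i,t,\theta^*)<0.\end{cases}$$

It is nonempty, since it contains a large positive multiple of $\theta^*$. It contains no line, since each coordinate $\theta_j$ is bounded on $K$ from at least one side.

Choose $\theta\in K$ at which as many conditions as possible hold with equality. The linear functions in these conditions have rank $d$. Otherwise they would all be constant on some line through $\theta$, and at a point where this line leaves $K$ one more condition would hold with equality. Thus $d$ of the equalities determine $\theta$, that is, $\theta=\theta_\kappa$ for some code $\kappa$.

For all $i\le m$ and $t\in T$, the triples $(x_i,t,\theta_\kappa)$ and $(x_i,t,\theta^*)$ lie in the same cell. So $h_{\theta_\kappa}(x_i)_\nu$ and $h_{\theta^*}(x_i)_\nu$ round down to the same element of $T$, and they differ by less than $1/m$. The triangle inequality gives (1) with $\theta_\kappa$ in place of $\hat\theta$, and (1) follows by the choice of $\hat\theta$.

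*The true error.* The error of any $h_\theta$ on one example lies in $[0,L]$, where $L:=2bl$. Hoeffding's inequality [Ho] states that the average of $m$ independent random variables with values in $[0,L]$ exceeds its expectation by more than $\lambda>0$ with probability at most $\exp(-2m\lambda^2/L^2)$. The same bound holds for deviations below the expectation. We take $\lambda:=\varepsilon/4$ and call this bound $\eta$.

Fix a code $\kappa$. The point $\theta_\kappa$ depends only on the at most $d$ examples whose indices occur in $\kappa$. Replace these by fresh independent examples from $A$. The resulting sample $\zeta'$ has distribution $A^m$ and is independent of $\theta_\kappa$, and the training errors of $h_{\theta_\kappa}$ on $\zeta$ and $\zeta'$ differ by at most $dL/m$. Applying Hoeffding's inequality to $\zeta'$, we get with probability $\ge1-\eta$

$$\mathrm{er}_A(h_{\theta_\kappa})\le \mathrm{er}_\zeta(h_{\theta_\kappa})+\frac\varepsilon4+\frac{dL}m. \tag{2}$$

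Next fix $\theta^*$, depending only on $A$ and $\varepsilon$, such that $\mathrm{er}_A(h_{\theta^*})$ is within $\varepsilon/4$ of the infimum. With probability $\ge1-\eta$ we have

$$\mathrm{er}_\zeta(h_{\theta^*})\le\inf_\theta \mathrm{er}_A(h_\theta)+\frac\varepsilon2. \tag{3}$$

With probability $\ge1-(M+1)\eta$, inequality (3) holds and (2) holds for all codes. In that case (2), (1) and (3) yield

$$\mathrm{er}_A(h_{\hat\theta})\le\inf_\theta \mathrm{er}_A(h_\theta)+\frac{3\varepsilon}4+\frac{dL+l}m .$$

It remains to ensure that $(dL+l)/m\le\varepsilon/4$ and $(M+1)\eta\le\delta$. Since $M$ is a polynomial in $m$, both follow from $m\ge a\ln(2m/\delta)$, where $a:=C/\varepsilon^2$ and $C$ is a sufficiently large constant. Because $\ln m\le \frac m{2a}+\ln(2a)$, this holds for all $m\ge2a\ln(4a/\delta)$. In particular, it holds for all $m\ge m(\frac1\varepsilon,\frac1\delta):=8a^2/\delta$. ∎

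**Remark 2.4** Passing from prescribed signs to a vertex of a polyhedron is the classical method for bounding the weights of a threshold gate (Muroga, Toda and Takasu [MTT]). In [BGR] vertices serve to enumerate partitions of the sample. Inequality (2) is the sample compression argument of Littlestone and Warmuth [LW]; see David, Moran and Yehudayoff [DMY] for approximate agnostic compression. Reducing compression for regression to a classification problem by discretization appears in Attias, Hanneke, Kontorovich and Sadigurschi [AHKS], in the case of linear regression.

The change of variables in the next proof is a signed, closed form of Maass's rescaling of weights along a tree ([M 95], [M 97]). It replaces each weight by a product of weights along a path. Snyder and Vishwanath [SV] combined such products with sample compression for Leaky-ReLU classifiers, assuming zero training error and a maximum margin condition. Our contribution is the observation that in these coordinates one explicit list of points provides both the algorithm and the error bound for Maass's theorem.

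**Proof of Theorem 2.1:** Choose a positive integer $b$ such that $[-b,b]$ contains $B$ and the ranges of the activation functions of all output gates.

The parameters of $\tilde{\mathcal N}$ are a bias $\alpha_g$ for each gate $g$ and a weight $\alpha_{fg}$ for each edge $f\to g$. Let $\theta$ have corresponding coordinates $\theta_g$ and $\theta_{fg}$, and one further coordinate $\theta_0$. For an output gate $g$ set $c_g:=\theta_0$. Any other gate $g$ has a unique successor $g'$, and we set $c_g:=\theta_{gg'}$. Define parameters $\alpha(\theta)$ by

$$\alpha(\theta)_g:=\theta_g/c_g,\qquad \alpha(\theta)_{fg}:=\theta_{fg}/c_g,$$

where both are taken to be $0$ if $c_g=0$. Put $h_\theta:=\tilde{\mathcal N}^{\alpha(\theta)}$. For rational arguments, $\alpha(\theta)$ and $h_\theta(x)$ are computed by a constant number of rational operations and comparisons.

We show that the family $(h_\theta)$ contains every function computable on $\tilde{\mathcal N}$, and that it is linearly testable. The theorem then follows: LEARN runs the algorithm of Proposition 2.3 and outputs $\tilde\alpha:=\alpha(\hat\theta)$.

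*The family contains every $\tilde{\mathcal N}^\alpha$.* Set $\theta_0:=1$ and, proceeding from the outputs towards the inputs, $\theta_g:=c_g\alpha_g$ and $\theta_{fg}:=c_g\alpha_{fg}$. Call a gate $g$ live if $c_g\ne0$. At live gates the parameters $\alpha(\theta)$ and $\alpha$ agree. An edge from a non-live gate $f$ to a live gate $g$ has weight $c_f/c_g=0$. By induction, every live gate has the same value under $\alpha(\theta)$ as under $\alpha$. The output gates are live, so $h_\theta=\tilde{\mathcal N}^\alpha$.

*The family is linearly testable.* Let $o_f$ be the value of node $f$ in $\tilde{\mathcal N}^{\alpha(\theta)}$ on input $x$. For a gate $g$ let $z_g$ be the argument of its activation function, so that $o_g=\gamma^g(z_g)$. If $c_g\neq0$, the definition of $\alpha(\theta)$ gives

$$c_gz_g=\theta_g+\sum_{\substack{f\to g\\ f\text{ input node}}}\theta_{fg}\,o_f+\sum_{\substack{f\to g\\ f\text{ gate}}}c_f\,o_f . \tag{4}$$

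Proceeding from the inputs towards the outputs, we construct for each gate $g$ a finite set $P_g$ of forms such that $c_go_g$ agrees with a form on each cell of $P_g$.

Start with the form $c_g$ and the sets $P_f$ of all gates $f$ that feed $g$. On each resulting cell with $c_g\ne0$, equation (4) shows that $c_gz_g$ agrees with some form $Z$. We obtain $P_g$ by adding $Z-\tau c_g$ for each of these finitely many $Z$ and each threshold $\tau$ of $\gamma^g$. On a cell of $P_g$ with $c_g=0$, the product $c_go_g$ is the zero form. On any other cell, the signs of all the numbers $z_g-\tau=(Z-\tau c_g)/c_g$ are constant. So a single piece $z\mapsto\beta z+\beta'$ of $\gamma^g$ is used there, and $c_go_g=\beta Z+\beta'c_g$ is a form.

Finally, let $P$ consist of the sets $P_g$ of all output gates $g$, together with $Y-t\theta_0$ for each of the finitely many forms $Y$ just obtained for their products $c_go_g=\theta_0o_g$. On a cell of $P$ with $\theta_0\ne0$, the sign of $o_g-t=(Y-t\theta_0)/\theta_0$ is constant for every output gate $g$. On a cell with $\theta_0=0$, every output gate has the fixed value $\gamma^g(0)$. In both cases the condition of Definition 2.2 holds. ∎

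**Remark 2.5** The proof shows that $O(\varepsilon^{-2}\log\frac2{\varepsilon\delta})$ examples suffice. If $\tilde{\mathcal N}$ has $\tilde w$ programmable parameters, LEARN examines $O(m^{2\tilde w+2})$ codes, which can be processed independently of each other. As in [M 95], the degree of the time bound depends on the architecture.

## 3 Learning with Piecewise Polynomial Activation Functions

The extension to high order nets is a second application of Proposition 2.3. We write $H$ for the heaviside function: $H(z)=1$ if $z\ge0$, and $H(z)=0$ otherwise.

**Theorem 3.1** *Let $\mathcal N$ be an architecture of any order with bounded outputs, piecewise polynomial activation functions and rational architectural parameters. Then one can construct a first order architecture $\tilde{\mathcal N}$, using only the activation functions $H$, $z\mapsto z$ and $z\mapsto z^2$, for which the conclusion of Theorem 2.1 holds.*

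**Remark 3.2** This contains Theorem 3.1 of [M 95]. The idea of making the problem linear by treating products of parameters as the weights of a larger net is due to Maass [M 97]. The truncation of the outputs is taken from [M 95].

**Proof of Theorem 3.1:** Choose $b$ as before. For each gate $g$ of $\mathcal N$ and each threshold $\tau$ of $\gamma^g$, introduce a variable $e_{g,\tau}$ for the bit $H(z_g-\tau)$. If $\gamma^g$ has thresholds $\tau_1<\dots<\tau_r$ and pieces $R_0,\dots,R_r$, then the value of $g$ is

$$R_0(z_g)+\sum_{j=1}^r e_{g,\tau_j}\cdot\big(R_j(z_g)-R_{j-1}(z_g)\big).$$

By repeated substitution, each $z_g$ and each network output becomes a polynomial in $x$, $e$ and $\alpha$ with rational coefficients. The polynomial for $z_g$ involves only the bits of gates that precede $g$.

Let $\mu_0=1,\mu_1,\dots,\mu_{d-1}$ be a list of monomials in $\alpha$ that includes all those occurring in these polynomials. Replace each $\mu_j$, including $\mu_0$, by a new variable $u_j$. We obtain polynomials $Z_g(x,e,u)$ for the gates and $Y_\nu(x,e,u)$ for the outputs, all homogeneous linear in $u$.

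For arbitrary $u\in\mathbf R^d$ define $F_u(x)$ as follows. Go through the gates in topological order, setting $e_{g,\tau}:=H(Z_g(x,e,u)-\tau)$. Then put $F_u(x)_\nu:=\varphi(Y_\nu(x,e,u))$, where

$$\varphi(z):=-b+(z+b)H(z+b)-(z-b)H(z-b)$$

is the truncation of $z$ to $[-b,b]$. For $u=(\mu_j(\alpha))_j$ this reproduces the computation of $\mathcal N^\alpha$, so $F_u=\mathcal N^\alpha$.

The value $F_u(x)$ arises from $x$ and $u$ by a fixed sequence of rational affine combinations, products and applications of $H$. Since $yz=\frac14\big((y+z)^2-(y-z)^2\big)$, this sequence can be carried out by a first order architecture $\tilde{\mathcal N}$ with the three permitted activation functions. Each $u_j$ is supplied by an identity gate with bias $u_j$ and incoming weight $0$. All other parameters receive fixed rational values.

Put $u(\theta):=\theta/\theta_0$ if $\theta_0\ne0$, and $u(\theta):=0$ otherwise. Let $h_\theta:=F_{u(\theta)}$. This family can be evaluated in polynomial time, and it contains every $\mathcal N^\alpha$ because $\mu_0=1$. To see that it is linearly testable, let $P$ consist of the forms

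$$\theta_0,\qquad Z_g(x,e,\theta)-\tau\theta_0,\qquad Y_\nu(x,e,\theta)-t\theta_0$$

for all $g,\tau,\nu$ and all $0$-$1$ vectors $e$. Suppose that $(x,t,\theta)$ and $(x,t,\theta')$ lie in the same cell.

If $\theta_0=0$, then $\theta'_0=0$ and $h_\theta=h_{\theta'}$. Otherwise $\theta_0$ and $\theta_0'$ have the same nonzero sign. Dividing by them shows that each $Z_g(x,e,u)-\tau$ and each $Y_\nu(x,e,u)-t$ has the same sign for $u=u(\theta)$ as for $u=u(\theta')$. By induction over the gates, both computations produce the same bits $e$. Hence $Y_\nu\ge t$ holds in both or in neither. The same is true of $\varphi(Y_\nu)\ge t$, since this is equivalent to $Y_\nu\ge t$ for $-b<t\le b$ and does not depend on $Y_\nu$ for other $t$.

Thus Proposition 2.3 applies. LEARN outputs the biases $u(\hat\theta)$ together with the fixed values of the remaining parameters. ∎

**Remark 3.3** If the depth of $\mathcal N$, its order and the degrees of the pieces are bounded by a constant, then the polynomials in $x,e,\alpha$ above have bounded total degree. In that case the size of $\tilde{\mathcal N}$ is polynomial in the number of nodes and pieces of $\mathcal N$, as it is in [M 95].

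## 4 Conclusion

Both learning theorems of [M 95] follow from one property of the learning network: after a change of variables, comparisons with its outputs are decided by the signs of functions that are homogeneous linear in the parameters. This property yields a polynomially long list of rational parameter vectors, each determined by a constant number of examples, which approximates every real weight setting on the sample. The learner only has to choose the best entry of the list, and Hoeffding's inequality shows that this choice is probably almost optimal.
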